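\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\theoremstyle{plain}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\spn}{\operatorname{sp}}

\title{Concentration of Average Cost Q-Learning and the Exponential Price of Online Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concentration bounds for discounted Q-learning remain valid when the behavior policy depends on the current iterate. We show that for the average cost, this feedback can slow learning exponentially. We construct unichain problems with $O(m)$ states in which every state-action pair is sampled with frequency $\Omega(1/m)$, yet $\varepsilon$-greedy relative value iteration Q-learning needs $e^{\Omega(m)}$ steps to halve its error. This holds with global or local clocks, and even when the optimal cost is supplied. With any fixed exploring policy, the same algorithm needs $O(m^3\log m)$ steps. We also prove all time concentration bounds under arbitrary adaptive exploration. For the stochastic shortest path version of the algorithm, their constants are polynomial.
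\end{abstract}

\section{Introduction}\label{sec-intro}

Among finite time guarantees for reinforcement learning, the `all time' bounds keep the iterates near their target for all $n\geq n_0$, with high probability. For contractive stochastic approximation they were obtained by \citet{Borkar} and extended to Markov noise by \citet{CBD}. Later work treats unbounded iterates \citep{CMZ,AMZ}, decaying exploration \citep{Singh} and shrinking neighborhoods \citep{LLZ}.

A distinctive feature of \citet{CBD} is that the Markov noise may be controlled by the iterate. Their bound therefore covers \textit{online} discounted Q-learning, in which actions are chosen using the current Q-values. The feedback does no harm because every frozen policy gives a max-norm contraction with the same fixed point. Its modulus is at most $1-(1-\gamma)\pi_{min}$, where $\gamma$ is the discount factor and $\pi_{min}$ is the least sampling frequency. That paper leaves the average cost criterion open.

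The two classical algorithms for this criterion are relative value iteration (RVI) Q-learning and stochastic shortest path (SSP) Q-learning \citep{ABB}; see \citet{WNS,WYS} for extensions. Convergence rates are now known for the first algorithm and its relatives, e.g., \citet{Bravo,Chen,CCSW,Kar}. By analogy with the discounted case, one would expect online learning to take polynomial time whenever the chain mixes quickly and every pair is sampled often.

We show that this expectation is false. Theorem \ref{main} gives problems on which RVI Q-learning takes polynomial time under \textit{every} fixed exploring policy, and exponential time under $\varepsilon$-greedy or $\varepsilon$-softmax exploration. Theorem \ref{upper} gives all time bounds for the average cost under arbitrary adaptive exploration, with polynomial constants for SSP Q-learning. Thus online exploration separates the two classical algorithms exponentially.

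The mechanism is a traveling wave. Suppose the optimal policy runs around a ring. The updates then carry errors around the ring, and an error disappears only by spreading out. Consider an error equal to one on half of the ring and zero on the other half. Its two edges move at a speed set by the local sampling rate. When an edge passes from a frequently sampled region into a less frequently sampled one, it is compressed, like traffic entering a slow zone. In our example the greedy choices keep moving the slow zones so that they lie just ahead of both edges. The compression undoes the spreading.

Other exponential lower bounds for Q-learning have different causes. Those for $\varepsilon$-greedy exploration use states that are reached with exponentially small probability (see, e.g., \citealp{Jin}), and that of \citet{EvenDar} uses stepsizes that decay too fast. The divergence found by \citet{Antrobius} occurs under fixed sampling, involves the estimate of the average cost, and is removed by local clocks. The closest phenomenon we know is the exponential slowness of random walks and consensus on graphs changed by an adversary \citep{Avin,Olshevsky}. Here the model is fixed, and the learner generates the harmful schedule itself. Our proofs borrow the voter model representation of averaging \citep{Holley}, the weighted max-norm for shortest path problems \citep{BT}, and the comparison with a noise-free iteration used by \citet{CBD}.

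Section \ref{sec-main} states the main theorem and Section \ref{sec-proof} proves its lower bound. Section \ref{sec-conseq} draws consequences, and Section \ref{sec-upper} gives the concentration bounds. Section \ref{sec-concl} lists what remains open. Appendix A contains a martingale inequality, and Appendix B treats fixed policies.

We write $\|\cdot\|$ for the max-norm, $\spn(x)=\max x-\min x$ for the span, and $I\{\cdot\}$ for an indicator. State-action pairs are denoted by $w=(i,u)$. Given $Q$, we put $V(i)=\min_uQ(i,u)$, with matching subscripts and superscripts.

\section{Main Result}\label{sec-main}

Let $\{X_n\}$ be a finite controlled Markov chain with actions $\{Z_n\}$, transition probabilities $p(\cdot|w)$, running cost $k(w)$ and optimal average cost $\beta$. The optimality equation is
\begin{equation}\label{ACOE}
Q(w)=k(w)-\beta+\sum_jp(j|w)V(j).
\end{equation}
RVI Q-learning seeks a solution through the iteration
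\begin{equation}\label{RVI}
Q_{n+1}(w)=Q_n(w)+a_n(w)\big(k(w)+V_n(X_{n+1})-f(Q_n)-Q_n(w)\big),\quad n\geq0.
\end{equation}
Fix $\varepsilon\in(0,\frac12)$ and an even integer $m$. The ingredients are as follows.

\begin{itemize}
\item The offset is either $f(Q)=\min_wQ(w)$ or $f\equiv\beta$. The first is an admissible RVI offset: it is Lipschitz, positively homogeneous, and commutes with adding constants. The second is the ideal case in which the optimal cost is known.

\item The stepsize $a_n(w)$ is zero unless $(X_n,Z_n)=w$. In that case it equals $a(n)$ (\textit{global clock}) or $a(N_n(w))$ (\textit{local clocks}), where $N_n(w)$ counts earlier visits to $w$, and
\begin{equation}\label{steps}
a(x)=a_0(1+x/n_1)^{-\omega},\qquad 0<a_0\leq1,\quad n_1\geq1,\quad 0\leq\omega\leq1.
\end{equation}

\item The action $Z_n$ is drawn from $\Phi_{Q_n}(\cdot|X_n)$, where $\Phi_Q(\cdot|i)$ depends only on $Q(i,\cdot)$. There are two actions, $0$ and $1$. We call the rule \textit{nearly $\varepsilon$-greedy} if each action has probability at least $\varepsilon$, and an action whose Q-value exceeds the other's by at least $\frac14$ has probability at most $\varepsilon+\frac1m$. This includes $\varepsilon$-greedy exploration. It also includes the Lipschitz rule
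$$\Phi_Q(u|i)=\varepsilon+(1-2\varepsilon)\frac{e^{-Q(i,u)/\theta}}{e^{-Q(i,0)/\theta}+e^{-Q(i,1)/\theta}},\qquad 0<\theta\leq\frac1{4\log m}.$$

\item The model $\mathcal M_m$ has $4m+12$ states. These are a ring of \textit{sites} $i\in\mathbb Z_{4m}$, four \textit{switches} $s_j$, eight \textit{relays} $t_{j,u}$, and a state $o$, where $j\in\mathbb Z_4$ and $u\in\{0,1\}$. For an integer $j$, call $[(j-\frac12)m,(j+\frac12)m)$ \textit{segment} $j$, and set $\chi=(-1)^j$ on it. The costs and transitions are:
\begin{center}
\begin{tabular}{cccl c}
\toprule
State & Action & Cost & Next state & $Q^*$\\
\midrule
site $i$ & $0$ & $0$ & site $i-1$ & $0$\\
site $i$ & $1$ & $2$ & uniform on $\{s_0,s_1,s_2,s_3,o\}$ & $4$\\
$s_j$ & $u$ & $u/2$ & $t_{j,u}$ & $2+u/2$\\
$t_{j,u}$ & $0$ & $2$ & site $(j+u)m$ & $2$\\
$t_{j,u}$ & $1$ & $4$ & site $i$ with probability $\frac1{4m}\big(1+\frac{u}{25}(-1)^j\chi(i)\big)$ & $4$\\
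$o$ & $0,1$ & $2$ & site $0$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
Here $\beta=0$, and the last column solves (\ref{ACOE}).

\item The initial state is uniform on $\{s_0,s_1,s_2,s_3,o\}$. We take $Q_0=Q^*$, except that $Q_0(i,0)=1$ at the sites $-2m\leq i<0$. Thus $\spn(Q_0-Q^*)=1$.
\end{itemize}

\begin{theorem}\label{main}
There are constants $c,C>0$, depending only on $\varepsilon$, such that the following holds on $\mathcal M_m$ for every even $m\geq C$ and either offset.
\begin{enumerate}[(a)]
\item For every nearly $\varepsilon$-greedy rule, either kind of clock, and all stepsizes (\ref{steps}) with $a_0n_1\geq Cm$,
\begin{equation}\label{lower}
\spn(Q_n-Q^*)\geq\tfrac12\qquad\forall\ n\leq e^{cm},
\end{equation}
with probability at least $1-e^{-cm}$.
\item Suppose instead that the behavior is any fixed stationary policy giving each action probability at least $\varepsilon$. Let $a(\cdot)\equiv a\leq\frac12$ and $\delta,\nu\in(0,1)$. Then
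\begin{equation}\label{fixed}
\spn(Q_n-Q^*)\leq\delta\qquad\forall\ n\geq\frac{Cm^3}{a}\log\frac{m}{\delta\nu},
\end{equation}
with probability at least $1-\nu$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 1:} Exploration is easy in $\mathcal M_m$. Suppose each action always has probability at least $\varepsilon$. From any state, the chain is at $o$ four steps later with probability at least $\varepsilon^4/5$, so the frozen chains mix in $O(1)$ steps. Any given pair occurs within eight steps with probability $\Omega(1/m)$. Moreover, under any policy at all, within $4m+2$ steps the chain either visits site $0$ or leaves the ring, and each exit leads to $o$ with probability $\frac15$. Hence the mean time to the next visit to site $0$ is at most $25m$, and the model is unichain.

\medskip
\noindent\textbf{Remark 2:} Part (a) covers every constant stepsize, since $n_1$ is arbitrary when $\omega=0$. It also covers $(n+n_1)^{-\omega}$ with $n_1^{1-\omega}\geq Cm$, and $b/(b+n)$ with $b\geq Cm$.

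\section{Proof of the Main Theorem}\label{sec-proof}

We prove part (a) here and part (b) in Appendix B. Both use the following bounds on the iterates.

\begin{lemma}\label{ranges}
For all $n$, sites $i$, relays $t$, switches $s$ and actions $u$,
\begin{gather*}
Q_n(i,0)\in[0,1],\quad Q_n(i,1)\in[2,5],\quad Q_n(s,u)-u/2\in[1,3],\\
Q_n(t,0),\ Q_n(o,u)\in[2,3],\quad Q_n(t,1)\in[4,5].
\end{gather*}
\end{lemma}
\begin{proof}
This holds at $n=0$. If it holds at $n$, then the smallest entry of $Q_n$ is attained on the ring, and $0\leq f(Q_n)\leq\min Q_n\leq1$. The table then shows that the target $k(w)+V_n(X_{n+1})-f(Q_n)$ lies in the stated range for $w$. The new entry is a convex combination of this target and the old entry.
\end{proof}

In particular, action $0$ is greedy by a margin of at least $1$ at all sites and relays. We identify site $i$ with the pair $(i,0)$. An update of this site with stepsize $a$ reads
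\begin{equation}\label{ring}
V_{n+1}(i)=(1-a)V_n(i)+aV_n(i-1)-af(Q_n).
\end{equation}
Let $U_n$ solve (\ref{ring}) without the last term, with the same initial values, update times and stepsizes.

Divide the trajectory into \textit{rounds} $r=0,1,\dots$, each ending when action $1$ is chosen at a site. A round passes through $o$, or through a switch and a relay. It then enters the ring and updates consecutive sites in decreasing order. Let $\mathcal G_r$ be the history before the first state of round $r$ is drawn.

Below, $c_0$ and the constants in $O(\cdot)$ depend only on $\varepsilon$. We choose $\eta>0$ small in terms of $\varepsilon$, and then $C\geq1/\eta$ large. Thus $m$ is large and $a_0n_1\geq m/\eta$. Put
$$\ell=\lceil\eta m\rceil,\quad W=\frac m{100},\quad \bar r=\lfloor e^{\eta^2m/4}\rfloor,\quad\zeta=e^{-\eta^2m/2},\quad q=\frac{1-\varepsilon}{5m},\quad\kappa=\frac{1-2\varepsilon}{100}.$$
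We force action $1$ once a round has updated $\ell$ sites. This changes the first $\bar r$ rounds with probability at most $\bar r(1-\varepsilon)^\ell\leq e^{-\eta^2m}$, so it suffices to treat the modified process.

\paragraph{Sampling probabilities.} Call the $4m+16$ pairs $(i,0)$, $(t,0)$ and $(s,u)$ \textit{tracked}. Each is updated at most once in a round. Given $\mathcal G_r$, let $q_r(w)$ be the probability that $w$ is updated in round $r$. Let $\rho_r(w)$ be the conditional mean of the stepsize it receives, counted as zero if it is not updated. The switches act through the number
$$\sigma_r=\frac1{1-2\varepsilon}\sum_{j=0}^3(-1)^j\Phi_Q(1|s_j)\ \in[-2,2],$$
where $Q$ is the iterate at the start of round $r$.

Call site $i$ \textit{ordinary} if $\{i,\dots,i+\ell\}$ lies in one segment and contains no multiple of $m$. The other sites, at most $8(\ell+1)$ in number, are \textit{exceptional}. An ordinary site $i$ is updated precisely when, for some $0\leq l<\ell$, action $1$ at a relay leads to $i+l$ and action $0$ is then chosen $l+1$ times. Replacing the action probabilities at sites and relays by $\varepsilon$ and $1-\varepsilon$ changes the probability of such a path by a factor $1+O(\ell/m)$. After this replacement, the probability of entering at $i+l$ is $\frac{\varepsilon}{5m}(1+\kappa\chi(i)\sigma_r)$. Summing over $l$ gives
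\begin{equation}\label{visit}
q_r(i)=q\,(1+\kappa\chi(i)\sigma_r)(1+O(\eta)),\qquad i\text{ ordinary}.
\end{equation}
For any tracked $w$, let $\bar q(w)\geq\varepsilon q$ be its update probability when action $1$ has probability $\varepsilon$ at every unforced choice. A round contains at most one choice at a switch. The same replacement therefore shows that $q_r(w)/\bar q(w)$ lies between two positive constants depending only on $\varepsilon$.

\paragraph{The position of the wave.} For the global clock, put $h_r=q\,a(n(r))$ and $\bar\sigma_r=0$, where $n(r)$ is the starting time of round $r$. For local clocks, put
$$h_r=q\,a(qr),\qquad\bar\sigma_r=\frac{q}{n_1+qr}\sum_{l<r}\sigma_l.$$
In both cases, define the speed and the nominal position of the wave by
\begin{equation}\label{centre}
v_r(x)=\frac{1+\kappa\chi(x)\sigma_r}{(1+\kappa\chi(x)\bar\sigma_r)^{\omega}}\in[0.95,1.05],\qquad y_{r+1}=y_r+h_rv_r(y_r),\quad y_0=0.
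\end{equation}
We name three kinds of sets of consecutive rounds:
\begin{itemize}
\item \textit{Coasting stage} $j$ consists of the rounds with $y_r\in[jm-3W,\,jm+3W)$.
\item \textit{Squeezing stage} $j$ consists of those with $y_r\in[jm+3W,\,(j+1)m-3W)$.
\item The two \textit{listening intervals} of coasting stage $j$ consist of those with $y_r-jm$ in $[2W,2.5W)$ and in $[2.5W,3W)$, respectively.
\end{itemize}
Consider the following $\mathcal G_r$-measurable conditions at the start of round $r$.
\begin{enumerate}[(A)]
\item Each tracked $w$ has been updated $\sum_{l<r}q_l(w)$ times, up to an error of $\eta\big(m+\sum_{l<r}q_l(w)\big)$.
\item At all sites farther than $W+1$ from both ends of the arc $[y_r-2m,y_r)$, taken modulo $4m$, the function $U$ is within $\zeta$ of the indicator of that arc.
\item In each completed listening interval, each pair $(t,0)$ and $(s,u)$ received total stepsize at least $10$.
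\end{enumerate}
Let $R$ be the first $r$ at which one of these fails, or $\bar r$ if that is smaller. The next three lemmas are deterministic consequences of (A)--(C).

\begin{lemma}\label{rates}
Let $r<R$. Then $\rho_r(i)=h_rv_r(i)(1+O(\eta))$ at ordinary sites. Also, $\rho_r(w)\geq c_0h_r$ for all tracked $w$, where $c_0>0$.
\end{lemma}
\begin{proof}
With the global clock, all stepsizes in round $r$ equal $a(n(r))(1+O(\eta))$. Both claims then follow from the estimates of $q_r$.

With local clocks, $\rho_r(w)=q_r(w)a(N)$, where $N$ is the current count of $w$. At an ordinary site, (A) and (\ref{visit}) give
$$n_1+N=(n_1+qr)(1+\kappa\chi(i)\bar\sigma_r)(1+O(\eta)),$$
which proves the first claim. In general, (A) gives $n_1+N\leq K(\bar q(w)/q)(n_1+qr)$, for a constant $K\geq1/\varepsilon$ depending only on $\varepsilon$. Since $\omega\leq1$, it follows that $a(N)\geq h_r/(K\bar q(w))$. This proves the second claim.
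\end{proof}

\begin{lemma}\label{switch}
Let $r<R$. Throughout round $r$, the values $V_n(i)$ on the ring have span at least $\frac12$. If $r$ belongs to squeezing stage $j$, then $\sigma_r=(-1)^j+O(1/m)$.
\end{lemma}
\begin{proof}
During a round, $U(i)$ remains a convex combination of the values that $U(i)$ and $U(i-1)$ had at its start. By (B), throughout round $r$ we thus have $U\leq\zeta$ at a site nearest to $y_r+m$, and $U\geq1-\zeta$ at a site nearest to $y_r-m$. As $f\geq0$, we have $V\leq U$, and hence $f\leq\zeta$. The same holds in all earlier rounds, so (\ref{ring}) gives
$$0\leq U-V\leq\bar r\ell\zeta\leq0.005.$$
The first claim follows.

Now consider the rounds up to $r$, starting with the first listening interval of coasting stage $j$. At the start of each, (B) shows that $V(lm)$ is within $0.01$ of $b_l$, where $b_l=1$ for $l\equiv j-1,j\pmod4$ and $b_l=0$ otherwise. The targets for $(t_{l,u},0)$ are therefore within $0.02$ of $2+b_{l+u}$. By (C), the old value retains weight at most $e^{-10}$ after the first listening interval. From then on, $Q(t_{l,u},0)$ is within $0.03$ of $2+b_{l+u}$.

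In the same way, after the second listening interval, $Q(s_l,u)$ is within $0.05$ of $2+u/2+b_{l+u}$. Thus at round $r$,
$$\big|Q(s_l,1)-Q(s_l,0)-(\tfrac12+b_{l+1}-b_l)\big|\leq0.1.$$
So action $1$ is preferred at $s_j$ and action $0$ at the other three switches, each by at least $0.4$. This gives the value of $\sigma_r$.
\end{proof}

Local clocks compensate for unequal sampling. The next lemma shows that they can cancel at most about half of the modulation in (\ref{visit}).

\begin{lemma}\label{balance}
For $r<R$, we have $|\bar\sigma_r|\leq\frac12$. Also, $\bar\sigma_r$ varies by $O(\eta)$ during a squeezing stage.
\end{lemma}
\begin{proof}
Only local clocks need a proof. Call the rounds with $y_r\in[2jm,2(j+1)m)$ a \textit{cycle}. It contains two squeezing stages of opposite parity. Suppose it starts at round $r'$, and put $h=h_{r'}$. Since $(n_1+x)a(x)\geq a_0n_1\geq m/\eta$,
\begin{equation}\label{short}
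3m/h\leq3\eta(n_1+qr')/q.
\end{equation}
During the next $3m/h$ rounds, therefore, $h/(1+3\eta)\leq h_r\leq h$ and $\bar\sigma_r$ varies by $O(\eta)$. By (\ref{centre}), the cycle has at most $2.12\,m/h$ rounds, and each of its squeezing stages has at least $0.89\,m/h$. This proves the second claim.

For a cycle completed before round $r$, pair off rounds from its two squeezing stages. By Lemma \ref{switch}, their values of $\sigma$ cancel up to $O(1/m)$. At most $17\%$ of the rounds remain unpaired, and $|\sigma|\leq2$ on these. So the average of $\sigma$ over the cycle is at most $0.35$ in absolute value. Using (\ref{short}) for the unfinished cycle, we get $|\bar\sigma_r|\leq0.35+6\eta\leq\frac12$.
\end{proof}

\paragraph{The edges of the wave.} At each update of a site, toss an independent coin whose success probability is the stepsize. Define a $\{0,1\}$-valued function $\widehat U$, initially equal to $U_0$, by copying $\widehat U(i-1)$ to $\widehat U(i)$ upon a success at $i$. By linearity, at the start of round $r$,
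\begin{equation}\label{voter}
U=E[\widehat U\,|\,\mathcal G_r].
\end{equation}
Until it becomes constant, $\widehat U$ is the indicator of an arc $[\xi^--2m,\xi^+)$. The integers $\xi^\pm$ start at $0$, and an end of the arc advances by one upon a success at the site it occupies. Let $\xi_r^\pm$ be their values at the start of round $r$, and put
$$R'=\min\{r:\ |\xi^+_r-y_r|>W\ \text{ or }\ |\xi^-_r-y_r|>W\}.$$

\begin{lemma}\label{edges}
$P(R'\leq R)\leq8\bar re^{-\eta^2m}$.
\end{lemma}
\begin{proof}
Add the past coins to $\mathcal G_r$, and consider only rounds $r<\min(R,R')$. Sites are updated in decreasing order, so an end advances at most once in a round. The coins do not influence the trajectory, so it advances with conditional probability equal to $\rho_r$ at its site. Both $\chi$ and the set of exceptional sites have period $2m$. Hence Lemma \ref{rates} gives the same estimates for $\xi^+$ and $\xi^-$. Let $\xi$ be either one.

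For each stage, we choose a coordinate $\psi$ in which $\xi$ and $y$ move at nearly the same rate $\Delta_r$. In coasting stage $j$, both lie in segment $j$, and we take $\psi(x)=x$ and $\Delta_r=h_rv_r(jm)$. In squeezing stage $j$, let $\bar\sigma$ be the value of $\bar\sigma_r$ at its start, and put
$$v^\pm=(1\pm\kappa)\big(1\pm\kappa(-1)^j\bar\sigma\big)^{-\omega}.$$
By Lemmas \ref{switch} and \ref{balance}, the speed $v_r$ equals $v^+(1+O(\eta))$ on segment $j$ and $v^-(1+O(\eta))$ on segment $j+1$. Moreover,
\begin{equation}\label{ratio}
\frac{v^+}{v^-}\geq\frac{(1+\kappa)(1-\kappa/2)}{(1-\kappa)(1+\kappa/2)}\geq1+\kappa.
\end{equation}
Here we take $\Delta_r=h_r$, and let $\psi$ be continuous with slope $1/v^+$ to the left of $(j+\frac12)m$ and slope $1/v^-$ to its right.

In either kind of stage, $\sum\Delta_r=O(m)$. The increment of $\psi(y_r)$ is $\Delta_r(1+O(\eta))$, except in at most one round, where the error is $O(1)$. By Lemma \ref{rates}, the conditional mean increment of $\psi(\xi_r)$ is also $\Delta_r(1+O(\eta))$ when $\xi_r$ is ordinary. Apply Theorem \ref{mart} of Appendix A, with $x=\eta m$, to the two sequences
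$$\tfrac12\big(\psi(\xi_{r+1})-\psi(\xi_r)\big)I\{\xi_r\text{ ordinary}\},\qquad(\xi_{r+1}-\xi_r)I\{\xi_r\text{ exceptional}\},$$
restricted to the stage. Both conclusions hold outside an event of probability $4e^{-\eta^2m}$.

The first conclusion shows that over ordinary rounds, the accumulated increments of $\psi(\xi)$ and $\psi(y)$ differ by $O(\eta m)$. The second sequence has sum at most $8(\ell+1)$, since $\xi$ travels less than $4m$ in a stage. Its conditional means therefore sum to $O(\eta m)$. As $\rho_r\geq c_0h_r$, the sum of $h_r$ over exceptional rounds is also $O(\eta m)$. Consequently,
\begin{equation}\label{drift}
\psi(\xi_r)-\psi(y_r)\ \text{ varies by }O(\eta m)\text{ during the stage.}
\end{equation}
At most $\bar r$ stages begin before round $\bar r$. So (\ref{drift}) holds for both ends and all stages, up to and including the start of round $\min(R,R')$, outside an event of probability $8\bar re^{-\eta^2m}$.

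Work outside this event, and suppose that $|\xi-y|\leq W/2$ at the start of a coasting stage. This is true of the first one. By (\ref{drift}), $|\xi-y|\leq W/2+O(\eta m)$ during that stage. The next squeezing stage starts with both points in the segment where $\psi$ has its smaller slope, so a bound of the same form holds throughout it. It ends with both points in the segment where $\psi$ has its larger slope. At that time, (\ref{ratio}) and (\ref{drift}) give
$$|\xi-y|\leq\frac{W}{2(1+\kappa)}+O(\eta m)\leq\frac W2,$$
provided $\eta$ is small enough. By induction, $|\xi_r-y_r|\leq W$ for all $r\leq\min(R,R')$. Hence $R'>R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
We bound the probability that each condition fails at $R$. For (A), Theorem \ref{mart} gives the bound $2(4m+16)e^{-\eta^2m}$.

For (C), a listening interval completed before round $R$ has $\sum h_r\geq m/250$. By Lemma \ref{rates} and Theorem \ref{mart}, a given tracked pair receives total stepsize at least $(1-\eta)c_0m/250-\eta m\geq10$ in it, except with probability $2e^{-\eta^2m}$. The union bound gives $32\bar re^{-\eta^2m}$.

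If (B) fails at $R$, then (\ref{voter}) implies $P(R'\leq R\,|\,\mathcal G_R)>\zeta$. By Markov's inequality and Lemma \ref{edges}, this has probability at most $8\bar re^{-\eta^2m}/\zeta\leq8e^{-\eta^2m/4}$.

Take $c=\eta^2/8$. With probability at least $1-e^{-cm}$, we then have $R=\bar r$, and no action is forced in the first $\bar r$ rounds. These rounds cover all $n\leq e^{cm}$. Since $Q^*(i,0)=0$ on the ring, Lemma \ref{switch} gives (\ref{lower}).
\end{proof}

\section{Some Consequences}\label{sec-conseq}

Any all time bound for (\ref{RVI}) that covers the setting of Theorem \ref{main}(a), and promises an error below $\frac12$ with fixed confidence, must start from an exponentially large $n_0$. Lipschitz dependence of the policy on the iterate, fast mixing and a lower bound on $\pi_{min}$ do not prevent this.

The error also affects decisions. With a constant stepsize, the proof of Lemma \ref{balance} shows that squeezing stages occupy more than $80\%$ of the rounds of every cycle. By Lemma \ref{switch}, in each such round before $R$, the greedy action at one switch is worse than the optimal action by $\frac12$.

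Another common RVI offset is the Q-value of a reference pair. It is covered by a small change of the model. Let $\mathcal M_m'$ be $\mathcal M_m$ with action $0$ at $o$ replaced by a self-loop of cost zero. This model is communicating, as allowed in \citet{WYS}. Set $Q_0(o,0)=0$ and keep the other initial values.

\begin{corollary}
Run (\ref{RVI}) on $\mathcal M'_m$ with $f(Q)=Q(o,0)$, under the other conditions of Theorem \ref{main}(a). With probability at least $1-e^{-cm}$, we have $\spn(Q_n-Q)\geq\frac12$ for all $n\leq e^{cm}$ and all solutions $Q$ of (\ref{ACOE}).
\end{corollary}
\begin{proof}
By induction, $Q_n(o,0)=0$ and the other bounds of Lemma \ref{ranges} hold. Thus $f(Q_n)=0$. Force action $1$ also after $\ell$ consecutive self-loops at $o$, which at most doubles the bound on the probability of a forced action. The self-loops update no tracked pair and add at most $\ell$ steps to a round. The proof in Section \ref{sec-proof} therefore applies, and the values $Q_n(i,0)$ on the ring have span at least $\frac12$. Any solution of (\ref{ACOE}) satisfies $V(i)\leq Q(i,0)=V(i-1)$ around the ring, so $Q(\cdot,0)$ is constant there.
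\end{proof}

\section{Concentration Bounds for Average Cost Learning}\label{sec-upper}

We turn to upper bounds for a general finite model with $d$ state-action pairs and $0\leq k\leq1$. We assume:
\begin{itemize}
\item There are a state $i_0$ and an integer $H$ such that, from every pair and under every policy, the mean time to the next visit to $i_0$ is at most $H$.
\item The behavior is any non-anticipative rule with the following property for some integer $\tau$. Given the history up to $X_n$, each pair occurs during $[n,n+\tau)$ with probability at least $\frac12$.
\item The clock is global, and $a(n)\in(0,\frac12]$ is any non-increasing sequence with $\sum_na(n)=\infty$.
\end{itemize}
Let $Q^*$ solve (\ref{ACOE}) with $V^*(i_0)=0$. Put $T=54\tau H$ and $b_l(n)=\sum_{j=l}^na(j)$.

SSP Q-learning \citep{Bertsekas,ABB} cuts the transitions into $i_0$ and estimates $\beta$ separately:
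\begin{equation}\label{SSP}
\begin{aligned}
Q_{n+1}(w)&=Q_n(w)+a_n(w)\big(k(w)-\lambda_n+I\{X_{n+1}\neq i_0\}V_n(X_{n+1})-Q_n(w)\big),\\
\lambda_{n+1}&=\lambda_n+g\,a(n)V_n(i_0).
\end{aligned}
\end{equation}
We use a small constant ratio $g$ between the two stepsizes, and no projection. For mean square bounds on SSP Q-learning under fixed sampling, see \citet{CHB}.

\begin{theorem}\label{upper}
There is an absolute constant $D>0$ such that the following holds for all $n_0\geq0$ and $\delta\in(0,1]$.
\begin{enumerate}[(a)]
\item For (\ref{SSP}) with $0<g\leq1/(200T^3)$, put $\Theta_0=8(\|Q_{n_0}-Q^*\|+H|\lambda_{n_0}-\beta|)$. Then
$$\|Q_n-Q^*\|\leq2H\big(e^{-g\,b_{n_0}(n-1)/2}\,\Theta_0+\delta\big)\qquad\forall\ n\geq n_0,$$
with probability at least
\begin{equation}\label{prob}
1-4d\sum_{n\geq n_0}e^{-D\delta^2/(T^5a(n))}.
\end{equation}
\item For (\ref{RVI}) with $f\equiv\beta$, put $\mu=e^{-2T}$. Then
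$$\spn(Q_n-Q^*)\leq2\big(e^{-\mu\,b_{n_0}(n-1)/(4T)}\spn(Q_{n_0}-Q^*)+\delta\big)\qquad\forall\ n\geq n_0,$$
with probability at least (\ref{prob}), with $\mu\delta$ in place of $\delta$.
\end{enumerate}
\end{theorem}

By Theorem \ref{main}, $\mu$ in part (b) cannot be replaced by an inverse polynomial in $d$ and $T$.

For the proof, divide the times from $n_0$ on into windows of $\tau$ steps. Group consecutive windows into \textit{epochs}, each with $\sum a(n)\in[8\tau,9\tau]$. A \textit{block} consists of $6H$ epochs, so $\sum a(n)\leq T$ over a block. Call an epoch \textit{covered} if $\sum a_n(w)\geq1$ over it for every $w$.

\begin{lemma}\label{halve}
Suppose that all epochs of a block are covered, and that during the block the vectors $x_n\geq0$ satisfy
$$x_{n+1}(w)\leq(1-a_n(w))x_n(w)+a_n(w)\sum_{j\neq i_0}p(j|w)\max_ux_n(j,u).$$
Then $\|x_n\|$ is non-increasing, and it is at least halved over the block.
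\end{lemma}
\begin{proof}
The first claim is immediate. Let $\phi(w)\in[H,2H]$ be $H$ plus the largest mean time to the next visit to $i_0$ from $w$. Dynamic programming gives
$$\sum_{j\neq i_0}p(j|w)\max_u\phi(j,u)\leq\phi(w)-1\leq\Big(1-\frac1{2H}\Big)\phi(w).$$
If $x\leq K\phi$ at the start of an epoch, this persists, and all targets are at most $(1-\frac1{2H})K\phi$. The starting values retain weight at most $e^{-1}$, so $x\leq(1-\frac1{4H})K\phi$ at the end of the epoch. Over $6H$ epochs the factor is below $\frac14$. Finally, $\max\phi\leq2\min\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Consider an epoch starting at $n'$. By monotonicity, the last stepsizes of its windows sum to at least $7$. For each window, multiply its last stepsize by the indicator that $w$ occurs in it, and divide by $a(n')$. Apply Theorem \ref{mart} to these variables, with $\eta=\frac12$ and $x=1/(2a(n'))$. It shows that the epoch is covered except with probability $2de^{-1/(4a(n'))}$.

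(a) Let $Q^\lambda$ be the fixed point of the nonexpansive map
$$G_\lambda(Q)(w)=k(w)-\lambda+\sum_{j\neq i_0}p(j|w)V(j).$$
It is the least expected sum of $k-\lambda$ until the next visit to $i_0$. Hence $Q^\beta=Q^*$, $\|Q^*\|\leq H$, and $\lambda\mapsto Q^\lambda$ is $H$-Lipschitz. Also, $V^\lambda(i_0)=-\varsigma(\lambda-\beta)$ for some $\varsigma=\varsigma(\lambda)\in[1,H]$.

Fix a block starting at $n'$, with total stepsize $T'\leq T$. Put
$$\lambda=\lambda_{n'},\qquad E=\|Q_{n'}-Q^\lambda\|,\qquad\Theta=\max(|\lambda-\beta|,\,8E),\qquad\bar\Theta=\max(\Theta,\delta).$$
The quantity $\|Q_n\|+T(1+|\lambda_n|)$ is at most $3T(1+\Theta)$ at $n'$, and grows by a factor of at most $1+a(n)/T$ per step. So $\|Q_n\|\leq9T(1+\Theta)$ in the block. Let $S_n(w)$ be the sum, from $n'$ to $n-1$, of the stepsizes of $w$ times the sampled targets minus their conditional means. By the maximal Azuma--Hoeffding inequality,
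\begin{equation}\label{noise}
\max_n\|S_n\|\leq\frac{\delta(1+\Theta)}{600T},
\end{equation}
except with conditional probability $2de^{-D\delta^2/(T^5a(n'))}$. Taking $D\leq\frac14$, all epochs are covered and (\ref{noise}) holds in all blocks, with probability at least (\ref{prob}). We work on this event.

Define $z_{n'}=Q_{n'}$ and $z_{n+1}(w)=z_n(w)+a_n(w)\big(G_\lambda(z_n)(w)-z_n(w)\big)$. By Lemma \ref{halve}, $\|z_n-Q^\lambda\|$ is at most $E$ in the block and at most $E/2$ at its end. Let $\Lambda=\max_n|\lambda_n-\lambda|$. The sequence $Q_n-S_n$ obeys the recursion for $z_n$, with an error of at most $2\|S_n\|+\Lambda$ in each target. Nonexpansiveness and (\ref{noise}) give
$$\max_n\|Q_n-z_n\|\leq\Gamma:=\frac{\bar\Theta}{100}+T\Lambda.$$
The recursion for $\lambda_n$ gives $T\Lambda\leq gT^2(H\Theta+E+\Gamma)\leq(\Theta+\Gamma)/200$. Hence $\Gamma\leq\bar\Theta/50$. The values $E'$ and $\lambda'$ at the start of the next block therefore satisfy
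\begin{align*}
8E'&\leq8(E/2+\Gamma+H\Lambda)\leq0.82\,\bar\Theta,\\
|\lambda'-\beta|&\leq(1-gT'\varsigma)|\lambda-\beta|+gT'(E+\Gamma)\leq(1-gT'/2)\bar\Theta.
\end{align*}
So the next value of $\Theta$ is at most $e^{-gT'/2}\max(\Theta,\delta)$. Within the block, $\|Q_n-Q^*\|\leq E+\Gamma+H\Theta\leq1.2H\bar\Theta$. Since $\Theta\leq\Theta_0$ in the first block, iterating proves (a).

(b) Now let $\Theta=\spn(Q_{n'}-Q^*)$ and $\bar\Theta=\max(\Theta,\delta)$. The iteration commutes with adding constants. After subtracting one, $\|Q_n\|\leq H+\Theta+T$ in the block. So (\ref{noise}) holds with $\mu\delta$ in place of $\delta$, with the corresponding probability. Define $z_n$ as before, using the right side of (\ref{ACOE}) in place of $G_\lambda$. The same comparison gives $\|Q_n-z_n\|\leq\mu\bar\Theta/100$.

The entries of $x_n=z_n-Q^*$ remain in their initial range $[A,B]$, where $B-A=\Theta$. Each retains weight at least $\prod(1-a(n))\geq\mu$ on its starting value. Thus
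$$(1-\mu)A\leq x_n(w)-\mu x_{n'}(w)\leq(1-\mu)B.$$
It follows that $\min_uz_n(i_0,u)-V^*(i_0)$ stays in an interval $[A',B']\subset[A,B]$ of length at most $(1-\mu)\Theta$. Lemma \ref{halve} then applies to $(x_n-B')^+$ and to $(A'-x_n)^+$. At the end of the block,
$$\spn(x_n)\leq(B'-A')+\tfrac12(B-B')+\tfrac12(A'-A)\leq(1-\mu/2)\Theta.$$
The next value of $\Theta$ is therefore at most $(1-\mu/4)\bar\Theta$, and $\spn(Q_n-Q^*)\leq1.02\,\bar\Theta$ within the block. At least $b_{n_0}(n-1)/T-1$ blocks are complete by time $n$. This proves (b).
\end{proof}

\begin{corollary}
Use $\mathcal M_m$, the initial condition of Section \ref{sec-main} with $\lambda_0=0$, a nearly $\varepsilon$-greedy rule, and the global stepsizes $a(n)=(n+n_1)^{-1/2}$. For $\delta,\nu\in(0,1)$, there are $n_1$, $n_2$ and $1/g$, polynomial in $m$, $1/\delta$ and $\log(1/\nu)$, with the following property. The iterates of (\ref{SSP}) satisfy $\|Q_n-Q^*\|\leq\delta$ for all $n\geq n_2$ with probability at least $1-\nu$, while those of (\ref{RVI}) satisfy (\ref{lower}) with probability at least $1-e^{-cm}$.
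\end{corollary}
\begin{proof}
By Remark 1, we may take $i_0=0$ and $H,\tau=O(m)$. Divide costs and iterates by $4$. Apply Theorem \ref{upper}(a) with $n_0=0$, $g=1/(200T^3)$ and accuracy $\delta/(16H)$. A polynomial $n_1\geq(Cm)^2$ makes (\ref{prob}) at least $1-\nu$, and a polynomial $n_2$ makes the transient term small enough. Since $a_0n_1=\sqrt{n_1}\geq Cm$, Theorem \ref{main}(a) applies as well.
\end{proof}

\section{Conclusions}\label{sec-concl}

All time concentration under online exploration extends to the average cost, but whether its constants are polynomial depends on the algorithm. Several questions remain open. Our lower bound uses a particular bounded initial condition, and we have not shown that the wave forms from $Q_0=0$. It does not cover offsets that average all Q-values, such as that of differential Q-learning. Finally, the exponents in Theorem \ref{main}(a) and Theorem \ref{upper}(b) do not match, and we have not optimized the polynomials in Theorem \ref{upper}(a).

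\appendix
\section{Appendix A: A Martingale Inequality}

We use the following standard form of the inequality of \citet{Freedman}.

\begin{theorem}\label{mart}
Let $Y_r\in[0,1]$ be $\mathcal F_{r+1}$-measurable for a filtration $\{\mathcal F_r\}$, and let $\bar Y_r=E[Y_r|\mathcal F_r]$. For $0<\eta\leq1$ and $x>0$, with probability at least $1-2e^{-\eta x}$,
$$\Big|\sum_{l<r}(Y_l-\bar Y_l)\Big|\leq\eta\sum_{l<r}\bar Y_l+x\qquad\forall\ r\geq0.$$
\end{theorem}
\begin{proof}
We have $e^z\leq1+z+z^2$ for $|z|\leq1$, and the conditional variance of $Y_l$ is at most $\bar Y_l$. Hence, for either sign, $\exp\big(\pm\eta\sum_{l<r}(Y_l-\bar Y_l)-\eta^2\sum_{l<r}\bar Y_l\big)$ is a supermartingale. Apply Ville's maximal inequality.
\end{proof}

\section{Appendix B: Fixed Policies}

\begin{proof}[Proof of Theorem \ref{main}(b)]
No actions are forced here, and the rounds are independent and identically distributed. Let $q(i)=\Omega(1/m)$ be the probability that site $i$ is among the first $4m-1$ sites updated in a round. At the start of a round, put
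$$L=\sum_i\frac{(V(i)-b)^2}{q(i)},\qquad M=\max_i|V(i)-b|,\qquad\mathcal E=\sum_i\big(V(i)-V(i-1)\big)^2.$$
Here $b=0$ if $f=\min$, and $b$ minimizes $L$ if $f\equiv0$. Let $f_0$ be the offset at the start of the round. In both cases, $M\leq f_0+\sum_i|V(i)-V(i-1)|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{poincare}
M^2\leq L\leq O(m^2)M^2\leq O(m^3)(f_0^2+\mathcal E).
\end{equation}

Write $x=V-b$, keeping $b$ fixed during the round. The first $4m-1$ site updates concern distinct sites and use values of $V$ from the start of the round. When $f=\min$, the current offset is at most $(1-a)x(i)+ax(i-1)$. So in both cases, (\ref{ring}) shows that the square of the new value of $x(i)$ is at most
$$(1-a)x(i)^2+ax(i-1)^2-a(1-a)\big(x(i)-x(i-1)\big)^2-af^2,$$
where $f$ is the current offset. On taking expectations, the weights $1/q(i)$ cancel the update probabilities. The terms $a(x(i-1)^2-x(i)^2)$ then sum to zero around the ring. With probability at least $\varepsilon$ the round updates some site, and the first such update has $f=f_0$. Thus the expected change of $L$ from these updates is at most $-a\mathcal E/2-a\varepsilon f_0^2$.

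Since $\max_i|x(i)|$ does not increase, each later update changes $L$ by $O(amM^2)=O(amL)$. The expected number of later updates is at most $(1-\varepsilon)^{4m}/\varepsilon$. Minimizing again over $b$, when $f\equiv0$, only decreases $L$. By (\ref{poincare}), each round therefore multiplies $E[L]$ by at most $1-\Omega(a/m^3)$.

After $O(m^3a^{-1}\log\frac m{\delta\nu})$ rounds, we thus have $M\leq\delta/20$ with probability at least $1-\nu/3$. Fix $b$ at its value at that time. From then on, all ring values stay within $\delta/20$ of $b$, and $0\leq f\leq\delta/20$.

Treat the remaining pairs in three successive groups: those at the relays and $o$, those at the switches, and the pairs $(i,1)$. For each pair, $V^*$ is constant over its possible successors. So the errors of the targets of a group differ by at most $f$ from values of $V-V^*$ that are already controlled. Each pair is updated in a round with probability $\Omega(1/m)$. The weight retained by its old value after $r$ rounds thus has mean at most $(1-\Omega(a/m))^r$. Allowing $O(ma^{-1}\log\frac m{\delta\nu})$ rounds per group, the entries of $Q-Q^*$ in the three groups come within $3\delta/20$, $5\delta/20$ and $7\delta/20$ of $b$, and stay there, with probability at least $1-\nu/3$.

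Finally, the lengths of rounds have geometric tails, uniformly in $m$. So $r$ rounds take $O(r)$ steps with probability at least $1-e^{-r}$. This gives (\ref{fixed}).
\end{proof}

\end{document}
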